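# The Approximation Threshold of Revenue-Optimal Bundling in VCG Auctions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bundling, combinatorial auctions, VCG, revenue maximization, hardness of approximation, polynomial hierarchy

## Abstract

A seller who runs the Vickrey-Clarke-Groves (VCG) mechanism can raise revenue by partitioning the items into bundles beforehand. Kroer and Sandholm showed that, for known XOR bids, finding the best partition is NP-hard regardless of the cost of computing revenue. We determine how well it can be approximated once that cost is set aside. With $n$ bidders and $m$ items, and for every fixed $\varepsilon\in(0,1)$, approximation within $(1-\varepsilon)\ln(n+m)$ is $\Sigma_2^p$-hard. Thus no polynomial-time algorithm with an NP oracle achieves this factor unless the polynomial hierarchy collapses. The same factor is NP-hard when all bidders but one are unit-demand, a case in which revenue is computable in polynomial time. Both bounds have the best possible leading constant. We give a deterministic polynomial-time algorithm, using an oracle for winner determination, with approximation factor $(1+\varepsilon)\ln\min\{n,m\}+O_\varepsilon(1)$. It needs no oracle when all bidders but one are unit-demand.

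## 1 Introduction

The VCG mechanism is efficient and truthful, but it earns little when the bidders want different things. Bundling is a simple remedy. The seller declares that certain items will only be sold together, which makes bidders compete who otherwise would not. The auction remains deterministic and truthful, and it treats all bidders alike.

Kroer and Sandholm [10] formulated the choice of bundles as an optimization problem. The seller has a point prior, given as a list of XOR bids, and seeks the partition of the items with the highest VCG revenue. They proved that this is NP-hard regardless of the hardness of computing the revenue of a given partition [10, Theorem 3.1]. They then developed a mixed integer program (MIP) of exponential size, and search algorithms that call a winner determination solver as a subroutine.

Their theorem concerns exact optimization. It leaves open whether a near-optimal bundling is easy to find, and whether a polynomial number of solver calls might suffice even for an optimal one. We answer both questions. Let $n$ be the number of bidders and $m$ the number of items, and fix $\varepsilon\in(0,1)$.

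1. Approximating the optimal revenue within $(1-\varepsilon)\ln(n+m)$ is $\Sigma_2^p$-hard, and the exact decision problem is $\Sigma_2^p$-complete. Unless the polynomial hierarchy collapses, polynomially many calls to a MIP solver do not achieve this factor (Theorem 4.1(a) and Corollary 4.5).

2. The same factor is NP-hard when all bidders but one are unit-demand. In that case the revenue of every bundling can be computed in polynomial time (Theorem 4.1(b)).

3. With an oracle for winner determination, the factor $(1+\varepsilon)\ln\min\{n,m\}+O_\varepsilon(1)$ is achievable in polynomial time for arbitrary XOR bids. For the instances in item 2, no oracle is needed (Theorem 5.1).

The guarantee in item 3 holds against a stronger benchmark, the optimal welfare without the highest bidder. Its additive constant is very large. We also give a simple algorithm that makes one oracle call and has factor $6(1+\ln\min\{n,m\})$ (Proposition 3.4).

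The hardness proof turns a question about one bid into a question about almost all payments. We construct a market in which a single special bid can stand in for any one of many bidders. If some bundling lets that bid win, almost all of these bidders pay their full values. Otherwise every bundling collects only a logarithmically small share of those values.

The algorithm first tries bundlings that group the winners of an efficient allocation. If these earn too little, their outcomes reveal many bidders who each have many disjoint ways of being served. An expander graph then spreads the competition among those bidders over almost all bundles.

### 1.1 Prior research on bundling

#### 1.1.1 Bundling with prices

Logarithmic gaps between revenue and welfare are familiar in pricing; see, for example, Balcan, Blum, and Mansour [3]. Feldman, Gravin, and Lucier [6] study a seller who both forms bundles and prices them. Dobzinski, Feldman, Talgam-Cohen, and Weinstein [4] also require the market to clear. They obtain tight logarithmic revenue guarantees for certain matroid rank valuations. Their work also uses the device of merging the winning sets of an efficient allocation to create excess demand, which is our starting point in Section 3. In these models the seller sets prices, whereas here VCG sets them.

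Rubinstein [14] proves that choosing and pricing a partition for one additive buyer with independent values is strongly NP-hard. Grüne, Henke, Rotenberg, and Wulf [9] study $\Sigma_2^p$-completeness in Stackelberg pricing games.

#### 1.1.2 Bundling in auctions

For additive bidders, VCG sells each bundle in a separate second-price auction. Ghosh, Nazerzadeh, and Sundararajan [8] give hardness results and a constant-factor approximation for that case. Emek et al. [5] and Miltersen and Sheffet [12] study the closely related problem of signaling in a second-price auction. With XOR bids, the sales of different bundles interact, and our lower bounds show that constant factors are then out of reach, under the complexity assumptions above.

The benchmark of welfare without the highest bidder is due to Micali and Valiant [11], who extract a logarithmic fraction of it with a randomized mechanism that needs no prior. Roughgarden, Talgam-Cohen, and Yan [13] raise revenue by limiting supply, an effect that our bundlings also exploit.

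To our knowledge, the NP-hardness theorem of Kroer and Sandholm is the strongest previous complexity result for their problem.

## 2 Notation and problem formulation

We use the model of [10]. There are $n\ge2$ bidders and a set $M$ of $m$ items. We write $\mu=\min\{n,m\}$, $[k]=\{1,\dots,k\}$, and $H_k=\sum_{j\le k}1/j$.

Each bidder has an explicit list of bids $\langle S,v\rangle$, where $\emptyset\ne S\subseteq M$ and $v$ is a nonnegative integer. The value $v_i(T)$ of bidder $i$ for a set $T$ is the largest value of one of her bids contained in $T$, or zero if there is none. A bidder is *single-minded* if she has one bid, and *unit-demand* if each of her bids is on one item.

A *bundling* $\phi$ is a partition of $M$ into nonempty *bundles*. An allocation $\alpha$ gives the bidders disjoint unions of bundles $\alpha_i$, and its welfare is $\sum_i v_i(\alpha_i)$. Let $W_\phi$ be the maximum welfare, and let $W_\phi^{-i}$ be the maximum without bidder $i$.

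Equivalently, call a set of bids *feasible* if it contains at most one bid of each bidder and no bundle meets two of its bids. Then $W_\phi$ is the largest total value of a feasible set. A feasible set of that value is *optimal*.

VCG selects an optimal allocation $\alpha$ and charges bidder $i$

$$p_i=v_i(\alpha_i)-\bigl(W_\phi-W_\phi^{-i}\bigr)\in[0,v_i(\alpha_i)].\tag{1}$$

The revenue is therefore

$$r_\phi=W_\phi-\sum_i\bigl(W_\phi-W_\phi^{-i}\bigr).\tag{2}$$

It does not depend on which optimal allocation is selected, so we may use whichever is convenient. In particular, valuations are monotone, so we may use a *complete* one, in which every bundle is held by some bidder. Let $\mathrm{OPT}=\max_\phi r_\phi$.

**Definition 1** (oracle). A *winner determination oracle* returns an optimal allocation for a given bundling and a given subset of the bidders.

By (2), $n+1$ calls determine $r_\phi$. The oracle can be simulated in polynomial time with an NP oracle.

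**Definition 2** (nearly unit-demand). An instance is *nearly unit-demand* if at most one bidder is not unit-demand.

On such instances, winner determination takes polynomial time. We try each bid of the exceptional bidder, and also the option that she loses. We remove the bundles that the bid meets, and compute a maximum-weight matching of the other bidders to the remaining bundles.

Finally, we say that approximation within $\rho$ is hard for a complexity class if it is hard for that class to distinguish, given an instance and a number $\tau$, between $\mathrm{OPT}\le\tau$ and $\mathrm{OPT}>\rho\tau$. Finding a $\rho$-approximate bundling and computing its revenue would distinguish the two cases.

## 3 Basic properties of revenue under bundling

This section gives the bounds on revenue that our algorithms use.

### 3.1 An upper bound

Let $h$ be a bidder with a bid of the highest value. Let $U$ be the optimal welfare of the other bidders when all items are sold separately.

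**Proposition 3.1.** $\mathrm{OPT}\le U$. *For every $\mu$, there is a unit-demand instance with $U=H_\mu\cdot\mathrm{OPT}>0$.*

*Proof.* Every term in the sum in (2) is nonnegative, so $r_\phi\le W_\phi^{-h}\le U$.

For the second claim we use the standard harmonic example. Take $m$ items and $m+1$ unit-demand bidders who regard all items as identical. Up to scaling, their values are $1,1,\frac12,\dots,\frac1m$. With $k$ bundles, $k$ bidders win and each pays $1/k$. Thus $\mathrm{OPT}=1$ and $U=H_m$. □

Fix an allocation attaining $U$. Number the bidders who get positive value in it $1,\dots,\kappa$, in such a way that their sets $O_j$ and values $a_j=v_j(O_j)$ satisfy
$$a_1\ge\dots\ge a_\kappa>0.$$
Then $\kappa\le\mu$ and $U=\sum_j a_j$. If $\kappa=0$, every bundling is optimal, so in the algorithms we assume $\kappa\ge1$.

### 3.2 Lower bounds on payments

Revenue is not monotone in the set of bidders, so a lower bound must account for all bids. The next two lemmas hold whatever other bids are present.

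**Lemma 3.2.** *Let $\alpha$ be optimal for $\phi$. Suppose bidder $i$ holds distinct bundles $b_1,\dots,b_t$, and let $j_1,\dots,j_t$ be distinct bidders other than $i$. Then*
$$p_i\ge\sum_{u=1}^t\bigl(v_{j_u}(b_u)-v_{j_u}(\alpha_{j_u})\bigr).$$

*Proof.* Remove $i$, and give each $j_u$ the bundle $b_u$ in place of $\alpha_{j_u}$. The resulting welfare is $W_\phi-v_i(\alpha_i)$ plus the displayed sum, and it is at most $W_\phi^{-i}$. Now apply (1). □

**Lemma 3.3.** *Let $G_1,\dots,G_q$ be disjoint nonempty subsets of $[\kappa]$. Suppose $\phi$ has distinct bundles $b_1,\dots,b_q$ with $O_j\subseteq b_u$ for all $j\in G_u$. For every complete optimal allocation $\alpha$,*
$$r_\phi\ge\sum_{u=1}^q\max_{j\in G_u}\bigl(a_j-v_j(\alpha_j)\bigr)^+.$$

*Proof.* For each positive term, choose a maximizing bidder $j_u\in G_u$. She values $b_u$ at least $a_{j_u}$, so she does not hold it. The chosen bidders are distinct. Apply Lemma 3.2 to each holder of these bundles and add the results. □

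### 3.3 Pairing the winners

Let $\pi_1=\{M\}$. For $2\le k\le\kappa$, let $\pi_k$ consist of the bundles $O_{2u-1}\cup O_{2u}$ for $u\le\lfloor k/2\rfloor$, with all remaining items added to the first bundle.

**Proposition 3.4.** *For every $k\in[\kappa]$, we have $r_{\pi_k}\ge ka_k/6$. One oracle call suffices to find a bundling with revenue at least $U/(6H_\mu)$, and at least $U/3$ if all bidders are single-minded.*

*Proof.* Bidders $h$ and $1$ both value $M$ at least $a_1$, so $r_{\pi_1}\ge a_1$.

For $k\ge2$, put $t=\lfloor k/2\rfloor\ge k/3$. There are $t$ bundles, so at least $t$ of the first $2t$ bidders hold nothing. These bidders belong to at least $t/2$ different pairs. Lemma 3.3 gives $r_{\pi_k}\ge ta_k/2\ge ka_k/6$.

Since $U\le H_\mu\max_k ka_k$, choosing $k$ to maximize $ka_k$ gives revenue at least $U/(6H_\mu)$.

If the bidders are single-minded, the two members of a pair need the same bundle, so one of them gets value zero. Hence $r_{\pi_\kappa}\ge a_2+a_4+\cdots\ge(U-a_1)/2$. The larger of $a_1$ and $(U-a_1)/2$ is at least $U/3$. □

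## 4 Hardness of approximation

**Theorem 4.1.** *For every fixed $\varepsilon\in(0,1)$, approximating $\mathrm{OPT}$ within $(1-\varepsilon)\ln(n+m)$ is*

*(a) $\Sigma_2^p$-hard for general XOR bids, and*

*(b) NP-hard for nearly unit-demand instances.*

*Both statements hold with polynomially bounded integer values.*

We prove this through an auxiliary problem.

**Definition 3** (POSSIBLE-WINNER). Given an instance and a distinguished bid $d$, decide whether there is a bundling under which $d$ belongs to some optimal set of bids.

### 4.1 Making one bid win

**Lemma 4.2.** *POSSIBLE-WINNER is $\Sigma_2^p$-hard with polynomially bounded values.*

*Proof.* Given a 3-CNF formula $\psi(x,y)$, it is $\Sigma_2^p$-complete to decide whether some assignment to $x$ makes $\psi(x,\cdot)$ unsatisfiable [15, 16]. We reduce from this problem.

For each variable $\xi$, create a $2\times2$ grid of items, with rows $R_\xi^1,R_\xi^2$ and columns $C_\xi^1,C_\xi^2$. Also create an item for each occurrence of a literal in a clause. Call all these items *plain*, and let $Q$ be their number. There are three kinds of bidders.

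- *Holders* are single-minded, with value equal to the number of items they want. There is a holder for each row and each column of the grid of each $x$-variable. There is also a holder for each single plain item outside these grids.

- *Movers* have value $Q+2$ on each of their bids. Each mover has her own new *home* item and a bid on that item alone. Each variable $\xi$ has two movers. The first also bids on $R_\xi^1$ together with all occurrences of $\neg\xi$, and on $C_\xi^1$ together with all occurrences of $\xi$. The second also bids on $R_\xi^2$ and on $C_\xi^2$. Each clause has one mover, who also bids on each single occurrence item of that clause. Let $w$ be the number of movers.

- One last bidder has three bids, which involve a new item $z$. With $Z$ the set of all items and $T=1+Q+w(Q+2)$, they are
$$d=\langle\{z\},1\rangle,\qquad e=\langle\{z\}\cup\{\text{all home items}\},Q+2\rangle,\qquad f=\langle Z,T\rangle.$$

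The holders in a feasible set contribute at most $Q$. Thus a feasible set without $e$ has value at most $T$. A feasible set that contains $e$ but omits some mover has value at most $Q+w(Q+2)<T$. Call a feasible set an *upset* if it contains $e$ and a bid of every mover. An upset has value at least $(w+1)(Q+2)>T$.

Suppose $\psi(x,\cdot)$ is unsatisfiable. Bundle the grid of each true $x$-variable into its rows, and the grid of each false one into its columns. Leave all other items separate. Then $d$, the home bids, and the holders of the bundles of plain items form a feasible set of value $T$. It remains to rule out an upset.

In an upset, no mover can use her home item. Every row of a grid meets every column, so the two movers of a variable use either both rows or both columns. Call the variable true in the first case and false in the second. The bundling forces this assignment to agree with $x$. The variable movers take all occurrences of false literals, so each clause mover takes an occurrence of a true literal. This satisfies $\psi(x,\cdot)$, a contradiction. Hence $d$ belongs to an optimal set.

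Conversely, suppose $d$ belongs to an optimal set $A$ under some bundling. Since $\{f\}$ is feasible, $A$ has value at least $T$. It contains neither $e$ nor $f$. Therefore its holders cover all plain items and every mover wins, necessarily with her home bid. Its value is exactly $T$.

The item sets of $A$ thus partition $Z$, and so each of them is a union of bundles. In each $x$-grid, $A$ uses both rows or both columns, and this defines an assignment $x$ as above. Suppose some $y$ satisfied $\psi(x,y)$. Select $e$, the row or column bids of the variable movers according to $(x,y)$, and a true occurrence for each clause mover. These bids are disjoint, and each is a union of item sets of $A$. They therefore form an upset, contradicting the optimality of $A$. □

**Lemma 4.3.** *POSSIBLE-WINNER is NP-hard with values at most 5, even if all bidders other than the owner of $d$ are unit-demand.*

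*Proof.* We reduce from SET SPLITTING [7, problem SP4]. The input is a nonempty family $\mathcal E$ of nonempty subsets of a set $X$. The question is whether $X$ can be partitioned into $X_1,X_2$ with no member of $\mathcal E$ inside one part.

The items are $X\cup\{z\}$. Two unit-demand bidders each bid 3 on every item of $X$. A third bidder has the bids
$$d=\langle\{z\},1\rangle,\qquad \langle\{z,x\},2\rangle\ \ (x\in X),\qquad \langle\{z\}\cup E,5\rangle\ \ (E\in\mathcal E).$$

Given a splitting, use the bundles $\{z\},X_1,X_2$. The bid $d$ and the two unit-demand bidders together have value 7. A bid of value 2 leaves room for only one unit-demand bidder, and a bid of value 5 leaves room for none. So 7 is optimal.

Conversely, suppose $d$ belongs to an optimal set. A single bid of value 5 is feasible, so this set must contain both unit-demand bidders, and its value is 7. They use two bundles $X_1,X_2$ that do not contain $z$. If some $x\in X$ lay outside $X_1\cup X_2$, replacing $d$ with $\langle\{z,x\},2\rangle$ would give value 8. Thus $X_1,X_2$ partition $X$. If some $E\in\mathcal E$ lay inside one part, its bid and one unit-demand bidder would give value 8. Thus the partition is a splitting. □

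### 4.2 From one winning bid to a revenue gap

**Lemma 4.4.** *Fix $\varepsilon\in(0,1)$. There is a polynomial-time reduction from POSSIBLE-WINNER with polynomially bounded values to approximating $\mathrm{OPT}$ within $(1-\varepsilon)\ln(n+m)$. The values remain polynomially bounded. If all bidders other than the owner of $d$ are unit-demand, the output is nearly unit-demand.*

*Proof.* Let the given instance $I_0$ have item set $Z$, and let $V_0$ be the sum of its bid values. We call its bidders *old*. Choose an integer $c\ge2$ and a rational $\delta\in(0,1/2]$ such that
$$\frac{c-1}{(c+2)(1+3\delta)}>1-\varepsilon.\tag{3}$$
Let $s$ be 2 plus the maximum of $|Z|$, $V_0$, and the number of old bidders. Put
$$L=\max\{s^3,L_0\},\qquad J=L^{c-1},\qquad K=LJ,$$
where $L_0$ is a sufficiently large integer depending only on $\varepsilon$, $c$, and $\delta$.

**Construction.** Add $K$ *new* bidders, arranged in $J$ blocks of size $L$. A bidder $j$ in block $\beta\in[J]$ has value $u_j=\lfloor J/\beta\rfloor$. Put $\sigma=\sum_{\beta\le J}\lfloor J/\beta\rfloor$, so that
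$$J(H_J-1)\le\sigma\le JH_J\qquad\text{and}\qquad\sum_j u_j=L\sigma.$$
Any set of at least $t>0$ new bidders contains one in a block $\beta\ge t/L$. Hence:

$$\text{among any } t \text{ or more new bidders, one has value at most } K/t.\tag{4}$$

Identify the blocks with the vectors $(\beta_1,\dots,\beta_{c-1})\in\mathbb Z_L^{c-1}$. Give the $L$ bidders of such a block the labels
$$(a,\ a+\beta_1,\ \dots,\ a+\beta_{c-1})\in\mathbb Z_L^c,\qquad a\in\mathbb Z_L.$$
All $K$ labels are distinct.

For each *type* $(t,y)\in[c]\times\mathbb Z_L$, add $K$ new items. A new bidder *rejects* these items if coordinate $t$ of her label is $y$, and *accepts* them otherwise. Bidder $j$ bids $u_j$ on each single new item that she accepts. Exactly one bidder in each block rejects a given new item. Hence:

$$\text{each new item is rejected by bidders of total value }\sigma.\tag{5}$$

Finally, multiply all old bid values by $\Delta=(|Z|+1)J+1$. Replace the distinguished bid, originally $d=\langle S_d,v_d\rangle$, by $K$ bids of the same owner:
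$$d_j=\bigl\langle S_d\cup\{\text{items accepted by }j\},\ \Delta v_d+u_j\bigr\rangle,\qquad j\text{ a new bidder}.$$

The construction has polynomial size and polynomially bounded values. Every new bidder is unit-demand, and among the old bidders only the owner of $d$ has bids on new sets.

**Yes-instances.** Suppose $d$ belongs to an optimal set $A_0$ of $I_0$ under a bundling $\phi_0$, and let $W_0$ be its value in $I_0$. Extend $\phi_0$ to $\phi$ by leaving all new items separate.

Every feasible set has value at most $\Delta W_0+L\sigma$. Indeed, if it contains $d_j$, then $j$ cannot win, so $u_j$ is counted only once.

For each new bidder $j$, this value is attained without $j$. Start from $A_0$ and replace $d$ by $d_j$. For each other new bidder $j'$, choose a coordinate $t$ in which her label differs from that of $j$. Give her an item of type $(t,y)$, where $y$ is coordinate $t$ of the label of $j$. Bidder $j'$ accepts this item and $j$ rejects it, so it is not part of $d_j$. There are enough copies to give everyone a different item.

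Thus $W_\phi^{-j}=W_\phi$ for every new bidder $j$. In each of the optimal allocations just described, all new bidders but one win, and by (1) they pay their full values. Therefore
$$\mathrm{OPT}\ge L\sigma-J\ge K\bigl((c-1)\ln L-2\bigr).\tag{6}$$

**No-instances.** Fix any bundling $\phi$ of the enlarged item set. Let $\phi_0$ be the partition that it induces on $Z$. Call a bundle *free* if it is disjoint from $Z$. At most $|Z|$ bundles are not free.

We first claim that no bid $d_j$ belongs to an optimal set, either with all bidders present or with one new bidder removed. Suppose a feasible set contains $d_j$. Its old bids, with $d$ in place of $d_j$, are feasible in $I_0$ under $\phi_0$. They are not optimal there, because $I_0$ is a no-instance, and so they fall short of the optimum by at least 1.

Replace them with an optimal set for $I_0$ under $\phi_0$, which does not contain $d$. Delete the at most $|Z|$ bids of new bidders that use non-free bundles. The result is feasible, and its value has increased by at least $\Delta-J-|Z|J>0$. This proves the claim. In all these optimal sets, therefore, free bundles are used only by new bidders, each of whom uses at most one.

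Let $k$ be the number of free bundles, and suppose for now that $k\ge1$. Choose a representative item from each. Call a new bidder *picky* if she rejects more than $\delta k$ representatives. Summing (5) over the representatives shows that the picky bidders have total value at most $\sigma/\delta$.

Let $j$ be a new bidder who is not picky, and consider an optimal set without $j$. At least $(1-\delta)k$ free bundles contain an item that $j$ accepts. Either one of them is unused, or they are used by distinct new bidders. In the second case, (4) shows that one of these bidders has value at most $K/((1-\delta)k)$. In either case, giving the bundle in question to $j$ shows that
$$W_\phi-W_\phi^{-j}\ge u_j-\frac{K}{(1-\delta)k}.$$
By (1), bidder $j$ pays at most $K/((1-\delta)k)$.

At most $k$ bidders win free bundles. Together they therefore pay at most $K/(1-\delta)+\sigma/\delta$, a bound that also holds when $k=0$. New bidders who win other bundles pay at most $|Z|J$ in total. Old bidders pay at most $\Delta V_0$, because no $d_j$ wins. Hence
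$$\frac{r_\phi}{K}\le\frac1{1-\delta}+\frac{H_J/\delta+|Z|+(|Z|+2)V_0}{L}.$$
The last numerator is at most $(1+c\ln L)/\delta+2L^{2/3}$. For large $L_0$, the last fraction is thus at most $\delta$. Since $1/(1-\delta)\le1+2\delta$, we obtain
$$\mathrm{OPT}\le\tau:=(1+3\delta)K.\tag{7}$$

**The gap.** For large $L_0$, we have $n+m\le K+cLK+2s\le L^{c+2}$. By (3), and again for large $L_0$, the right side of (6) exceeds $\tau(1-\varepsilon)(c+2)\ln L$. This is at least $\tau(1-\varepsilon)\ln(n+m)$. □

*Proof of Theorem 4.1.* Apply Lemma 4.4 to the instances of Lemma 4.2 for part (a), and to those of Lemma 4.3 for part (b). □

### 4.3 Consequences for integer programming

Kroer and Sandholm expected the difficulties of their MIP to recur in any formulation of the whole problem [10, Section 4]. Theorem 4.1 makes this precise.

**Corollary 4.5.** *Deciding whether $\mathrm{OPT}$ is at least a given integer is $\Sigma_2^p$-complete. Unless the polynomial hierarchy collapses to $\mathrm{P}^{\mathrm{NP}}$, no deterministic polynomial-time algorithm with an NP oracle finds a bundling within $(1-\varepsilon)\ln(n+m)$ of optimal, for any fixed $\varepsilon\in(0,1)$.*

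*Proof.* For membership, guess a bundling $\phi$, an integer $w$, and for each bidder $i$ a feasible set that omits $i$, of value $w_i$. Check that $\sum_iw_i-(n-1)w$ reaches the target. Then verify, with a universal quantifier, that every feasible set has value at most $w$. By (2), such a guess exists exactly when $\mathrm{OPT}$ reaches the target.

Hardness follows from Theorem 4.1(a), with target $\lfloor\tau\rfloor+1$. An NP oracle can also compute the revenue of a bundling. An algorithm as in the statement would therefore give $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$. □

Mixed integer linear programs can be solved in polynomial time with an NP oracle. The corollary thus covers every method that spends polynomial time outside its calls to a MIP solver. This includes any MIP formulation that can be written down in polynomial time, and any constraint generation scheme that uses polynomially many such calls.

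## 5 A matching approximation algorithm

**Theorem 5.1.** *For every fixed $\varepsilon>0$, there are a constant $C_\varepsilon$ and a deterministic polynomial-time algorithm with a winner determination oracle that, for arbitrary XOR bids, finds a bundling $\phi$ with*
$$r_\phi\ge\frac{U}{(1+\varepsilon)\ln\mu+C_\varepsilon}\ge\frac{\mathrm{OPT}}{(1+\varepsilon)\ln\mu+C_\varepsilon}.$$
*On nearly unit-demand instances, it runs in polynomial time without an oracle.*

Proposition 3.4 earns $ka_k/6$ for every $k$. It is not possible to earn nearly $ka_k$ for every $k$: four bidders with equal values for four different items have $3a_3=3a_1$ but $\mathrm{OPT}=2a_1$. We show instead that we can earn nearly $\theta$ whenever sufficiently many well-separated, large indices $k$ have $ka_k\ge\theta$.

Choose $\eta\le1/16$ such that $1/\eta$ is an integer and $1/(1-8\eta)\le1+\varepsilon$. Define the constants
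$$\gamma=\eta^2/3,\qquad D=82\eta^{-4},\qquad g=D/\eta,\qquad F=D^2/\eta^3,\qquad B=DF.$$

We use two known facts about expanders. First, $D$ is even, so by Alon [1, Theorem 1.3] there is a constant $\ell_0$ with the following property. For every $\ell\ge\ell_0$, one can construct in deterministic polynomial time a $D$-regular graph on $\ell$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}+1$. This bound is at most $3\sqrt D\le\gamma D$. We take $\ell_0\ge1/\eta$.

Second, by the expander mixing lemma [2], any vertex sets $X,Y$ of this graph satisfy
$$\Bigl|e(X,Y)-\frac{D|X||Y|}{\ell}\Bigr|\le\gamma D\sqrt{|X||Y|},\tag{8}$$
where $e(X,Y)$ is the sum of the entries of the adjacency matrix in $X\times Y$.

Finally, let $k_0=\max\{2\ell_0,2D/\eta\}$.

### 5.1 Spreading competition

**Lemma 5.2.** *Let $P$ be a set of $\ell\ge\ell_0$ bidders. Suppose we are given $D$ item sets for each $j\in P$, each worth at least $\lambda>0$ to $j$, and that all $D\ell$ sets are pairwise disjoint. Then we can construct in polynomial time a bundling with revenue at least $(1-3\eta)\ell\lambda$.*

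*Proof.* Build the expander on the vertex set $P$. Each bidder sends one of her sets along each of her $D$ edges. Choose $Q\subseteq P$ with $|Q|=q=\lfloor(1-\eta)\ell\rfloor$. For $u\in Q$, let the bundle $b_u$ be the union of the sets sent to $u$. Add all remaining items to one of these bundles. Every neighbor of $u$ values $b_u$ at least $\lambda$.

Fix a complete optimal allocation. Let $Y$ be the set of bidders in $P$ who hold nothing. For each bidder $i$ who holds something, whether or not $i\in P$, let $T_i\subseteq Q$ index her bundles. The sets $T_i$ partition $Q$. At most $q-|T_i|+1$ bidders hold anything, so
$$|Y|\ge\eta\ell+|T_i|-1\ge\eta\ell.\tag{9}$$

Let $\nu_i$ be the largest number of vertices of $T_i$ that can be matched to distinct neighbors in $Y$. Lemma 3.2 gives $p_i\ge\lambda\nu_i$. We show that $\sum_i(|T_i|-\nu_i)\le\eta\ell$.

Suppose $\nu_i<|T_i|$. By the deficiency form of Hall's theorem, there is a set $X_i\subseteq T_i$ whose set $Y_i$ of neighbors in $Y$ satisfies
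$$|X_i|-|Y_i|=|T_i|-\nu_i>0.$$
In particular $|Y_i|\le|T_i|-1$, so (9) gives $|Y\setminus Y_i|\ge\eta\ell$. Since $e(X_i,Y\setminus Y_i)=0$, inequality (8) gives $|X_i|\,|Y\setminus Y_i|\le\gamma^2\ell^2$. Hence $|X_i|\le\gamma^2\ell/\eta\le\gamma\ell$. Applying (8) again, and using $|Y_i|<|X_i|$,
$$e(X_i,Y)=e(X_i,Y_i)\le\frac{D|X_i|^2}{\ell}+\gamma D|X_i|\le2\gamma D|X_i|.$$

Let $X$ be the union of the disjoint sets $X_i$. Summing gives $e(X,Y)\le2\gamma D\ell$. On the other hand, (8) and (9) give $e(X,Y)\ge\eta D|X|-\gamma D\ell$. Thus $|X|\le3\gamma\ell/\eta=\eta\ell$.

Since $\sum_i(|T_i|-\nu_i)\le|X|$, the revenue is at least $\lambda(q-\eta\ell)$. This is at least $(1-3\eta)\ell\lambda$ because $\eta\ell\ge1$. □

### 5.2 Finding bidders with many alternatives

**Lemma 5.3.** *Let $\theta>0$. Suppose we are given $B^D$ indices $k\in[k_0,\kappa]$, each with $ka_k\ge\theta$, any two of which differ by a factor of at least $1/\eta$. Then we can find in polynomial time, with the oracle, a bundling with revenue at least $(1-8\eta)\theta$.*

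*Proof.* Label the indices $k_s$ by the points $s$ of the grid $[B]^D$. Define
$$\lambda_s=\theta/k_s,\qquad P_s=\{j\in[\kappa]:\eta k_s<j\le k_s\}.$$
The *layers* $P_s$ are pairwise disjoint, and $|P_s|\ge(1-\eta)k_s$. Every $j\in P_s$ has $a_j\ge\lambda_s$. Divide each layer $P_s$ into at most $k_s/g+1$ groups of size at most $g$. The *bundle of a group* is the union of the sets $O_j$ of its members.

A *line* of the grid is obtained by fixing all coordinates but one. There are $DB^{D-1}$ lines. For each line $\Gamma$, let $\phi_\Gamma$ consist of the bundles of all groups in the layers $P_s$ with $s\in\Gamma$, together with one *remainder* bundle containing any other items. Compute its revenue and a complete optimal allocation $\alpha^\Gamma$. If some $\phi_\Gamma$ has revenue at least $\theta$, we are done. Assume that none does.

For $s\in\Gamma$, call $j\in P_s$ *short on $\Gamma$* if $v_j(\alpha_j^\Gamma)<(1-\eta)\lambda_s$. Say that $s$ *fails on $\Gamma$* if more than $\eta k_s/D$ members of $P_s$ are short on $\Gamma$.

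If $s$ fails on $\Gamma$, then more than $\eta k_s/(Dg)$ of its groups contain a short bidder. Each such group contributes more than $\eta\lambda_s$ to the bound in Lemma 3.3. The layer therefore contributes more than
$$\frac{\eta k_s}{Dg}\cdot\eta\lambda_s=\frac{\theta}{F}.$$
Since $r_{\phi_\Gamma}<\theta$, fewer than $F$ points fail on any one line. Fewer than $FDB^{D-1}=B^D$ points therefore fail on some line. Choose a point $s$ that fails on none of the $D$ lines $\Gamma_1,\dots,\Gamma_D$ through it.

Remove two sets of bidders from $P_s$.

- Remove those who are short on some $\Gamma_t$. There are at most $\eta k_s$ of them.
- Remove those who, in some $\alpha^{\Gamma_t}$, hold the remainder bundle or the bundle of a group of $P_s$. There are at most $D(k_s/g+2)=\eta k_s+2D\le2\eta k_s$ of them.

The remaining set $P$ has $|P|\ge(1-4\eta)k_s\ge\ell_0$. For $j\in P$ and $t\in[D]$, the set $\alpha_j^{\Gamma_t}$ is worth at least $(1-\eta)\lambda_s$ to $j$.

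These $D|P|$ sets are pairwise disjoint. For a fixed $t$, they belong to one allocation. For different values of $t$, note that $\alpha_j^{\Gamma_t}$ consists only of bundles from the layers indexed by $\Gamma_t\setminus\{s\}$, and that the lines meet only at $s$.

Lemma 5.2 now gives a bundling with revenue at least
$$(1-3\eta)(1-4\eta)k_s\cdot(1-\eta)\lambda_s\ge(1-8\eta)\theta.\qquad\square$$

### 5.3 The algorithm

With these lemmas we can prove the theorem.

*Proof of Theorem 5.1.* The algorithm has four steps.

1. Compute the sets $O_j$, and put $\pi_1,\dots,\pi_\kappa$ on a list of candidates.
2. Declare the integers in $[k_0,\kappa]$ available. Repeatedly select an available $k$ that maximizes $ka_k$, and make all integers in $(\eta k,k/\eta)$ unavailable. Stop after $B^D$ selections, or when no integer is available.
3. If $B^D$ indices were selected, let $\theta$ be the product $ka_k$ of the last one, and add the bundling from Lemma 5.3 to the list. Otherwise let $\theta=0$.
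4. Return a candidate with the highest revenue.

The selected products are nonincreasing, and any two selected indices differ by a factor of at least $1/\eta$. So Lemma 5.3 applies in step 3. For fixed $\varepsilon$, all steps take polynomial time with the oracle.

Let $R$ be the revenue of the returned bundling. Then $\theta\le R/(1-8\eta)\le(1+\varepsilon)R$. By Proposition 3.4, $a_k\le6R/k$ for every $k$.

Every index that is still available after step 2 has $a_k\le\theta/k$. Every other index is either below $k_0$ or lies in one of at most $B^D$ intervals $(\eta k,k/\eta)$. The reciprocals of the integers in one such interval sum to at most $1+2\ln(1/\eta)$. Therefore
$$U=\sum_{k\le\kappa}a_k\le(1+\varepsilon)R\,H_\mu+6R\Bigl(H_{k_0}+B^D\bigl(1+2\ln(1/\eta)\bigr)\Bigr).$$
Since $H_\mu\le1+\ln\mu$, this is at most $R\bigl((1+\varepsilon)\ln\mu+C_\varepsilon\bigr)$ for a constant $C_\varepsilon$. Proposition 3.1 gives $U\ge\mathrm{OPT}$.

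Every oracle call is made on a subset of the original bidders. On nearly unit-demand instances, the calls can therefore be answered in polynomial time, as shown in Section 2. □

Together with the example in Proposition 3.1, the theorem also measures the power of bundling apart from computation. Over instances with XOR bids and $U>0$, the worst-case ratio $U/\mathrm{OPT}$ is $(1+o(1))\ln\mu$ as $\mu\to\infty$.

## 6 Conclusion and future research

We showed that the approximation threshold of optimal bundling for VCG is $\ln\mu$, up to a factor arbitrarily close to 1 and an additive constant, in two settings. For general XOR bids, it is the threshold for polynomial time with a winner determination oracle, unless the polynomial hierarchy collapses. For nearly unit-demand instances, it is the threshold for ordinary polynomial time, unless $\mathrm P=\mathrm{NP}$.

Several questions remain. Our constant $C_\varepsilon$ is far too large for practical use, and the true second-order term is unknown. Our NP-hardness proof needs one bidder who is not unit-demand, so the threshold for purely unit-demand instances is open. For single-minded bidders, one oracle call gives a factor of 3, and we do not know the best constant. Finally, for general XOR bids we have not determined how well a bundling can be found in polynomial time with no oracle at all.
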